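# Tight Round Complexity of Decentralized Stochastic Nonconvex Minimax Problems on Every Network

Claude

*Autonomous unpublished manuscript*

## Abstract

We study decentralized stochastic nonconvex-strongly-concave minimax optimization, where in each round every worker draws one sample and talks to its neighbors. The DM-HSGD algorithm of Xian, Huang, Zhang and Huang finds an $\epsilon$-stationary point in $O(\kappa^3(1-\lambda)^{-2}(n^{-1}\epsilon^{-3}+\epsilon^{-2}))$ rounds, for $n$ workers, condition number $\kappa$ and spectral gap $1-\lambda$. Under weaker assumptions, we determine the round complexity up to logarithms for every connected undirected graph, every noise level and every level of curvature heterogeneity. The upper bound comes from a new accelerated method, and the lower bound holds for all zero-respecting algorithms. The result shows that the network determines the exponent of $\kappa$, even with identical data. In that case the complexity at high accuracy is $\tilde\Theta(\kappa^{3/2}n^{-1}\epsilon^{-3}+\kappa^{p}\epsilon^{-2}+D)$, where $D$ is the diameter, $p=1$ on a ring, $p=2/3$ on a two-dimensional torus, and $p=1/2$ on tori of higher dimension.

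## 1 Introduction

Robust training and policy evaluation lead to minimax problems whose data are often spread over many machines. We consider

$$\min_{x\in\mathbb R^{d_1}}\max_{y\in\mathcal Y} f(x,y)=\frac1n\sum_{i=1}^n f_i(x,y),\qquad \Phi(x)=\max_{y\in\mathcal Y}f(x,y),\tag{1}$$

where $\mathcal Y$ is closed and convex, $f$ is $L$-smooth and $\mu$-strongly concave in $y$, and $\kappa=L/\mu\ge1$. Worker $i$ sees only stochastic gradients of $f_i$. The goal is a point $\hat x$ with $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\epsilon^2$.

The main theorem of Xian et al. [1] bounds the number of rounds that DM-HSGD needs for this task, and shows a linear speedup in $n$. Later methods improve the communication cost [2, 12, 13]. All these bounds pay for mixing over the whole network at every step. They do not tell us the best possible running time on a given graph, or where the linear speedup must end. Our contributions answer both questions.

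(1) We propose Decentralized Minimax Forecasting (DM-Forecast). Its round complexity is governed by an explicit quantity $\Lambda$, computed from the sizes of balls in the graph. Under the assumptions of [1], it improves both the sampling term and the communication term of the earlier decentralized bounds. With similar data the gain is also polynomial in $1/\epsilon$.

(2) We prove a lower bound with the same $\Lambda$ on every connected undirected graph. In particular, with noisy gradients the accelerated rate $\sqrt\kappa\,\epsilon^{-2}$ cannot be reached on a ring or a two-dimensional torus, however many identical workers it has. It can be reached in dimension three.

Section 2 reviews earlier work, Section 3 gives the algorithm, Section 4 states the theorems, and Section 5 concludes. Appendix A contains all proofs.

**Table 1:** Rounds for fixed $L,\Delta,\sigma$ and $\epsilon\le\sigma/\sqrt\kappa$, without logarithms. For DREAM we add samples per worker and communication rounds.

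| Name | Setting | Rounds | Reference |
|---|---|---|---|
| VR-SPDE | one machine | $\kappa^{3/2}\epsilon^{-3}$ | [6] |
| DM-HSGD | any data | $\kappa^3(1-\lambda)^{-2}(n^{-1}\epsilon^{-3}+\epsilon^{-2})$ | [1] |
| DREAM | any data, undirected | $\kappa^3n^{-1}\epsilon^{-3}+\kappa^2(1-\lambda)^{-1/2}\epsilon^{-2}$ | [2] |
| DM-Forecast | any data | $\kappa^{3/2}n^{-1}\epsilon^{-3}+\sqrt\kappa D\epsilon^{-2}$ | Corollary 1 |
| DM-Forecast | identical data, $q$-dimensional torus | $\kappa^{3/2}n^{-1}\epsilon^{-3}+\kappa^{\max\{1/2,\,2/(q+1)\}}\epsilon^{-2}+D$ (tight) | Corollary 2 |
| DM-Forecast | any data, undirected | $\Lambda\epsilon^{-2}+\kappa^2n^{-1}\epsilon^{-2}+D$ (tight) | Theorems 1, 2 |

## 2 Related Works

### 2.1 Centralized Minimax Optimization

SGDA [3] uses $O(\kappa^3\epsilon^{-4})$ stochastic first-order oracle (SFO) calls. Variance reduction gives $O(\kappa^3\epsilon^{-3})$ for SREDA [4], $O(\kappa^2\epsilon^{-3})$ for SAPD+ [5], and $O(\kappa^{3/2}\epsilon^{-3})$ for VR-SPDE [6]. Zero-respecting lower bounds of order $\kappa^{3/2}\epsilon^{-3}$ appear in [7, 8]. These papers use related but different stationarity measures. The exponent $3/2$ on one machine is therefore known.

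With exact gradients, the complexity is $\tilde\Theta(\sqrt\kappa\,\epsilon^{-2})$ [9, 10]. Our proximal outer loop follows [5, 9]. A final refinement whose cost is paid only once also appears in [11].

### 2.2 Decentralized Minimax Optimization

DM-HSGD [1] combines recursive momentum with gradient tracking. DREAM [2] keeps its SFO complexity, handles constraints on $y$, and needs $\tilde O(\kappa^2\epsilon^{-2}/\sqrt{1-\lambda})$ communication rounds. Other variance-reduced methods are given in [12, 13].

The closest result for a prescribed graph is that of Tyurin and Richtárik [14]. It concerns minimization without variance reduction, and we borrow its use of a root worker and spanning trees. Curvature similarity has been exploited on star networks, for nonconvex minimization [15, 16] and with acceleration for convex problems [17].

Several other ingredients have precedents. Mixing proximal terms from different time scales is an idea of Zhang and Jaillet [18]. Our correction step resembles optimistic mirror descent [19], and our gradient tracker is the tree form [21] of SPIDER [20].

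The lower bound uses zero-chains [22], dual paths [9, 10], randomly hidden coordinates [8, 23], chains split between distant workers [24, 25], and region growing [26]. The new components are an accelerated solver that uses noisy information from all distances with only logarithmic loss, and a hard instance that interleaves links of many strengths.

## 3 Proposed New Algorithm

### 3.1 Preliminaries

Write $z=(x,y)\in\mathcal Z=\mathbb R^{d_1}\times\mathcal Y$, and let $P_{\mathcal Y}$ be the projection onto $\mathcal Y$. The two blocks of a vector $g$ are $[g]_x$ and $[g]_y$. Worker $i$ has a stochastic gradient $G_i(z;\xi)$. The noise level $\sigma$, initial gap $\Delta$ and heterogeneity $\delta$ are defined in Section 4.

In one **round**, each worker draws one independent sample, evaluates it at up to two points, and sends $O(1)$ vectors to each neighbor. An iteration of DM-HSGD has this cost, up to a constant.

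Assume $n\ge2$. Let $d(i,j)$ be the graph distance and $D=\max_{i,j}d(i,j)$. On a directed graph, $d(i,j)$ is the larger of the two directed distances. For a node $o$, define

$$N_o(t)=\{i:d(o,i)<t\},\qquad B_o(t)=t\,|N_o(t)|,\qquad \alpha_o(t)=1-|N_o(t)|/n.$$

In $O(t)$ rounds, node $o$ can collect $B_o(t)$ samples while missing a fraction $\alpha_o(t)$ of the workers. Put $\psi(s)=\min\{s,\sqrt s\}$ and $B_*=\kappa\sigma^2/\epsilon^2$. Our complexity measure is

$$\boxed{\;\Lambda=\sqrt\kappa+\min_o\max_{t=1,2,\dots}\;t\left[\min\left\{\psi\Big(\frac{\kappa}{\sqrt{B_o(t)}}\Big),\Big\lfloor\frac{B_*}{B_o(t)}\Big\rfloor\right\}+\psi\Big(\frac{\delta\,\alpha_o(t)}{\mu}\Big)\right].\;}\tag{2}$$

The bracket vanishes for large $t$. The **root** is a node $o$ that attains the minimum.

### 3.2 Decentralized Minimax Forecasting

Let $c\in(0,1]$ be a small absolute constant. The root stores the iterates and obtains gradients through two operations.

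**Full$(z)$** averages $1+\lfloor\kappa^2\sigma^2/(c^2n\epsilon^2)\rfloor$ stochastic gradients at $z$ from every worker. Its mean squared error is at most $c^2\epsilon^2/\kappa^2$.

**Probe$(\theta,R,\eta)$** acts on a list of $m$ pairs $(z,z')$. Its radius is the least positive integer $t$ such that

$$B_o(t)\ge R^2b(\theta,\eta),\qquad 2\delta\alpha_o(t)\le\frac{\mu\theta}{R},\qquad\text{where }\; b(\theta,\eta)=\min\Big\{\frac{\kappa^2}{\theta^2},\frac{\kappa\sigma^2}{\eta^2\max\{1,\sqrt\theta\}}\Big\}.$$

For each pair, every worker in $N_o(t)$ averages $G_i(z;\xi)-G_i(z';\xi)$ over $\lceil t/m\rceil$ new samples. The answer for that pair is the mean over these workers.

The inner solver treats $h_w(x,y)=f(x,y)+\frac\rho2\|x-w\|^2$ with $\rho=100L$. Let $J$ be the least positive integer such that $K=2^J$ and $a=K/400$ satisfy $a^2\ge16\kappa J$. Set

$$\gamma=a\mu/J,\qquad \beta_j=2^{-j}\gamma\ \ (0\le j<J),\qquad \beta_J=\mu/400,\qquad \beta=\textstyle\sum_{j=0}^J\beta_j.$$

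The *level-$j$ blocks* partition $\{1,\dots,K\}$ into consecutive intervals of length $2^j$.

---

**Algorithm 1** Solve$(w,z_0,g,\eta)$

Let $\mathsf P_j=\mathrm{Probe}(\kappa4^{-j},10J/c,\eta)$ for $0\le j<J$, and $\mathsf P_{-1}=0$. Initialize the centers $\omega^0=\dots=\omega^J=y_0$, and put $\hat z_k^J=z_0$ for all $k$.

For $k=1,\dots,K$:

1. *Forecast.* For $j=J-1,\dots,0$, if a level-$j$ block $I$ starts at $k$, set
$$\hat z_i^j=\Big(x_{k-1},\ P_{\mathcal Y}\big[\omega^j+(\tfrac a{a+1})^{i-k+1}(y_{k-1}-\omega^j)\big]\Big),\qquad i\in I,$$
and run $\mathsf P_j$ on the list $(\hat z_i^j,\hat z_i^{j+1})_{i\in I}$.

2. *Update.* With $g_k=g+\sum_{j=0}^{J-1}\mathsf P_j(\hat z_k^j,\hat z_k^{j+1})$, set
$$x_k=w-\frac{[g_k]_x}{\rho},\qquad y_k=P_{\mathcal Y}\Big[\frac{ay_{k-1}+\beta^{-1}([g_k]_y+\sum_{j=0}^J\beta_j\omega^j)}{a+1}\Big],\qquad v_k=y_k+a(y_k-y_{k-1}).$$

3. *Correct.* For $0\le j<J$, if a level-$j$ block $I$ ends at $k$, run $\mathsf P_j$ and $\mathsf P_{j-1}$ on $(z_i,\hat z_i^j)_{i\in I}$, and set
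$$\omega^j\leftarrow2^{-j}\sum_{i\in I}\Big(v_i+\beta_j^{-1}\big[\mathsf P_j(z_i,\hat z_i^j)-\mathsf P_{j-1}(z_i,\hat z_i^j)\big]_y\Big).$$

**Output:** $\bar z=K^{-1}\sum_{k=1}^Kz_k$.

---

Let $z_{\rm in}\in\mathcal Z$ be the initial point and let $M_0\ge\|\nabla f(z_{\rm in})\|$. The procedure **Refine$(z)$** fixes $w=[z]_x$ and then repeats

$$z\leftarrow\mathrm{Solve}(w,z,\mathrm{Full}(z),\epsilon/\sqrt\kappa)$$

exactly $\lceil\log_2(2\kappa+\kappa^2M_0^2/(c\epsilon)^2)\rceil$ times.

---

**Algorithm 2** DM-Forecast

**Parameters:** $S=\lceil L\Delta/(c\epsilon)^2\rceil$, $\;k_*=\log_2\max\{1,\sqrt{B_*}/\kappa\}$, $\;R_k=(1+|k-k_*|)^2/c$.

1. Set $z^0=\mathrm{Refine}(z_{\rm in})$ and $g^0=\mathrm{Full}(z^0)$.
2. For $s=0,\dots,S-1$:
   - If $s\ge1$, let $2^k$ be the largest power of two dividing $s$. Obtain $g^s$ by adding to $g^{s-2^k}$ the answer of $\mathrm{Probe}(2^{-k},R_k,\epsilon)$ on $(z^s,z^{s-2^k})$.
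   - Set $z^{s+1}=\mathrm{Solve}(x^s,z^s,g^s,\epsilon)$.
3. Draw $\hat s$ uniformly from $\{0,\dots,S-1\}$.

**Output:** $\hat x=[\mathrm{Refine}(z^{\hat s})]_x$, broadcast to all workers.

---

### 3.3 Discussions on Delays and Forecasts

This subsection gives intuition only. Nearby workers answer quickly but inaccurately, while a large ball answers accurately but late. One proximal step needs about $\psi(\theta)$ successive gradient differences with error $\mu\theta\|z-z'\|$. Formula (2) multiplies this frequency by the delay $t$ and takes the most expensive scale.

**Example 1.** On a long ring, $t$ rounds provide about $t^2$ samples, so a gradient difference has error about $(L/t)\|z-z'\|$. Resolving curvature $\mu$ takes $t\approx\kappa$ rounds. In two dimensions there are $t^3$ samples, and $t\approx\kappa^{2/3}$ suffices.

Acceleration makes delays harder to handle, because momentum carries $y_k$ far while an answer is in transit. We therefore send distant workers the path that $y_k$ would follow if $v_k$ stayed at $\omega^j$. The forecast error depends on $v_k-\omega^j$, which is exactly what the level-$j$ proximal term controls. All levels then enter one inequality, so their losses add. Nesting one solver per level would multiply them.

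## 4 Convergence Analysis

**Assumption 1** (Mean-Squared Smoothness). For all $i$ and $z,z'\in\mathcal Z$, $\mathbb E\|G_i(z;\xi)-G_i(z';\xi)\|^2\le L^2\|z-z'\|^2$.

**Assumption 2** (Bounded Variance). $\mathbb EG_i(z;\xi)=\nabla f_i(z)$ and $\mathbb E\|G_i(z;\xi)-\nabla f_i(z)\|^2\le\sigma^2$.

**Assumption 3** (Lower Bound). $\Phi(x_{\rm in})-\inf\Phi\le\Delta$.

**Assumption 4** (Connectivity). The graph is strongly connected.

**Assumption 5** (Strong Concavity). The average $f(x,\cdot)$ is $\mu$-strongly concave on $\mathcal Y$ for every $x$.

Let $\delta\in[0,2L]$ be a common Lipschitz constant of the maps $\nabla f_i-\nabla f$. This is no restriction, because $\delta=2L$ is always valid. Identical data give $\delta=0$.

The five assumptions of [1] imply ours. In particular, a doubly stochastic $W$ with $\|W-\mathbf 1\mathbf 1^T/n\|_2=\lambda$ satisfies $(W^k)_{ij}\ge1/n-\lambda^k$. Hence $D\le1+\ln n/(1-\lambda)$. For symmetric $W$, replacing $W^k$ by a Chebyshev polynomial gives $D=O(\log n/\sqrt{1-\lambda})$.

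Tildes hide powers of $\log(2+n+\kappa+(L\Delta+\sigma^2+M_0^2)/\epsilon^2)$.

**Theorem 1.** *Suppose Assumptions 1–5 hold, $\epsilon^2\le L\Delta$ and $\kappa\epsilon^2\le\max\{L\Delta,\sigma^2\}$. For a small enough absolute constant $c$, Algorithm 2 satisfies $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\epsilon^2$, and its number of rounds is*

$$T=\tilde O\Big(\Lambda\frac{L\Delta}{\epsilon^2}+\frac{\kappa^2\sigma^2}{n\epsilon^2}+D\Big).\tag{3}$$

*The same run also satisfies a bound with no logarithm in its $\epsilon^{-3}$ term:*

$$T=O\Big(\frac{\kappa^{3/2}L\Delta\sigma}{n\epsilon^3}\Big)+\tilde O\Big(\Big(\sqrt\kappa D+\frac{\kappa^2}n\Big)\frac{L\Delta}{\epsilon^2}+\frac{\kappa^2\sigma^2}{n\epsilon^2}\Big).\tag{4}$$

There are at most $2nT$ SFO calls. The leading term of the SFO complexity is thus $O(\kappa^{3/2}L\Delta\sigma\epsilon^{-3})$ on every network.

**Corollary 1.** *Put $\Sigma=\min\{\kappa^{3/2}\sigma/\epsilon,\ \kappa\sigma^2/\epsilon^2\}$. On every graph, $\Lambda=O(\Sigma/n+\sqrt\kappa D)$. On every undirected graph,*

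$$\Lambda=O\Big(\frac\Sigma n+\sqrt\kappa+\min\big\{\kappa,(\kappa\sigma/\epsilon)^{2/3}\big\}+D\,\psi(\delta/\mu)\Big).\tag{5}$$

For example, take a ring with identical data and $n\asymp\sqrt\kappa/\epsilon$, in the regime of Table 1. Our bound is $\tilde O(\kappa\epsilon^{-2})$, whereas that of DREAM is $\tilde O(\kappa^{5/2}\epsilon^{-3})$.

For the converse, let $\mathcal Y=\mathbb R^{d_2}$ and $z_{\rm in}=0$. A worker *knows* a coordinate once it has computed a stochastic gradient, or received a vector, that is nonzero there. An algorithm is **zero-respecting** if its queries, messages and output are supported on coordinates known to the worker producing them. It may be randomized and may send any number of vectors per round. One designated worker gives the output. DM-HSGD, DREAM and Algorithm 2 all respect this support rule.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Fix any connected undirected graph, $\kappa\ge C$, $L\Delta\ge C\epsilon^2$, $\sigma\ge0$ and $\delta\in[0,2L]$. Suppose a zero-respecting algorithm attains $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\epsilon^2$ in $T$ rounds on all instances with these parameters. Then*

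$$T=\tilde\Omega\Big(\Lambda\frac{L\Delta}{\epsilon^2}+\frac{\kappa^2\sigma^2}{n\epsilon^2}+D\Big).$$

*This holds even if every $f_i$ is $\mu$-strongly concave in $y$ and $M_0=O(L\Delta/\epsilon)$.*

**Corollary 2.** *On a ring, (5) is an equality up to constants. On the torus $(\mathbb Z/m\mathbb Z)^q$, with $q$ fixed and $\sigma^2\ge\kappa\epsilon^2$,*

$$\Lambda=\Theta\Big(\frac{\kappa^{3/2}\sigma}{n\epsilon}+\kappa^{\max\{1/2,\ 2/(q+1)\}}+n^{1/q}\,\psi(\delta/\mu)\Big).$$

With identical data, $\Lambda$ therefore decreases like $1/n$ up to $n\asymp\kappa^{1/2}\sigma/\epsilon$ for $q=1$, up to $\kappa^{5/6}\sigma/\epsilon$ for $q=2$, and up to $\kappa\sigma/\epsilon$ for $q\ge3$. Further workers do not change its order.

## 5 Conclusion

We determined, up to logarithms, how the round complexity of (1) depends jointly on the graph, the condition number, the noise and the heterogeneity. The work is theoretical and reports no experiments.

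Unlike DM-HSGD, our algorithm has nested loops and routes messages along trees. Its guarantee concerns the output point rather than an average over all iterates. The lower bound covers zero-respecting algorithms, undirected graphs and mean-squared smooth oracles. We do not claim it for the smaller class in [1], where every sample function is smooth.

# A Proof of Convergence Analysis

Constants in error bounds are absolute and independent of $c$. Constants in round counts may depend on $c$. By induction, all iterates have finite second moments. We often use $\psi(us)\ge u\psi(s)$ for $0\le u\le1$, and $B_o(kt)\ge kB_o(t)$ for integers $k\ge1$.

## A.1 Basic Lemmas

By Jensen's inequality, every $f_i$ is $L$-smooth. The maximizer $y^*(x)$ is $\kappa$-Lipschitz and $\nabla\Phi(x)=\nabla_xf(x,y^*(x))$, so $\Phi$ is $(1+\kappa)L$-smooth ([3, Lemma 4.3]; see also [2]).

The function $h_w(\cdot,y)$ is $101L$-smooth and $\nu$-strongly convex, with $\nu=99L$. Let $(x_w,y_w)$ be the saddle point of $h_w$, and define

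$$\Phi_w(x)=\max_{y\in\mathcal Y}h_w(x,y),\qquad p_w(y)=\min_xh_w(x,y),\qquad \mathrm{Gap}_w(z)=\Phi_w(x)-p_w(y).$$

**Lemma 1.** *For $z\in\mathcal Z$ and all $w,w'$,*

$$\frac\nu2\|x-x_w\|^2+\frac\mu2\|y-y_w\|^2\le\mathrm{Gap}_w(z)\le\frac{\|\nabla h_w(z)\|^2}{2\mu},\tag{6}$$

$$\frac\mu2\|y^*(x)-y_w\|^2\le\mathrm{Gap}_w(z),\tag{7}$$

$$\mathrm{Gap}_{w'}(z)\le3\,\mathrm{Gap}_w(z)+2\rho\|w-w'\|^2.\tag{8}$$

*Proof.* Both sides of (6) follow from strong convexity and strong concavity. The left side of (7) is at most $\Phi_w(x)-h_w(x,y_w)$, and $h_w(x,y_w)\ge p_w(y_w)\ge p_w(y)$.

For (8), write $\mathrm{Gap}_w(z)=[\Phi(x)-f(z)]+[h_w(z)-p_w(y)]$. The first bracket is nonnegative and independent of $w$. The second lies between $\|\nabla_xh_w(z)\|^2/(202L)$ and $\|\nabla_xh_w(z)\|^2/(198L)$. Now use $\nabla_xh_{w'}=\nabla_xh_w+\rho(w-w')$. ∎

**Lemma 2.** *Let $0<\theta\le\kappa$ and $R\ge1$. Let $t$ be the radius of $\mathrm{Probe}(\theta,R,\eta)$, and let $f_N$ be the average of the $f_i$ over $N=N_o(t)$.*

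*(a) A list of $m$ pairs takes $O(t+m)$ rounds.*

*(b) The answer for $(z,z')$ has mean $\nabla f_N(z)-\nabla f_N(z')$ and variance at most*

$$\frac m{R^2}\Big(\mu^2\theta^2\|z-z'\|^2+\frac{4\eta^2}{\kappa}\max\{1,\sqrt\theta\}\Big).$$

*Moreover, $\nabla f_N-\nabla f$ is $(\mu\theta/R)$-Lipschitz.*

*(c) We have $t\le D+1+R^2b(\theta,\eta)/n$. If $\eta=\epsilon$, then also $t\le6R^2\Lambda/\psi(\theta)$.*

*Proof.* (a) Pipeline the pairs along a shortest-path tree out of the root, compute, and pipeline the partial sums along a shortest-path tree into the root. Each phase takes at most $t+m$ rounds.

(b) Each answer averages at least $B_o(t)/m$ independent differences, each of variance at most $\min\{L^2\|z-z'\|^2,4\sigma^2\}$. This gives the variance bound. If $N$ is a proper subset, then $f_N-f=\alpha_o(t)(f_N-f_{N^c})$, whose gradient is $2\delta\alpha_o(t)$-Lipschitz. Otherwise $f_N=f$.

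(c) A ball of radius larger than $D$ contains all nodes, which gives the first bound. For the second, let $t_0=\lfloor\Lambda/\psi(\theta)\rfloor+1\le2\Lambda/\psi(\theta)$. At $t_0$, the bracket in (2) is less than $\psi(\theta)$. Hence either $B_o(t_0)>\kappa^2/\theta^2$ or $B_*/B_o(t_0)<1+\psi(\theta)$. In both cases $B_o(t_0)\ge b(\theta,\epsilon)/2$.

Put $t_1=\lceil2R^2\rceil t_0$. Then $B_o(t_1)\ge R^2b(\theta,\epsilon)$, and

$$\psi(\delta\alpha_o(t_1)/\mu)\le\Lambda/t_1\le\psi(\theta)/(2R)\le\psi(\theta/(2R)).$$

Thus $t\le t_1$. ∎

**Lemma 3.** *Let the graph be undirected, $t\ge1$ and $0<\alpha\le1$. There are at most two node sets, each of size at least $\alpha n/8$, such that every $o$ with $\alpha_o(t)\ge\alpha$ is at distance at least $t/(16\log_2(2n))$ from one of them.*

*Proof.* First suppose $|N_w(t/8)|\ge n/4$ for some node $w$. If $d(o,w)\ge t/4$, use the set $N_w(t/8)$. Otherwise use the complement of $N_w(t/2)$. It is at distance at least $t/4$ from $o$, and it contains the complement of $N_o(t)$, which has at least $\alpha n$ nodes.

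Now suppose all these balls have fewer than $n/4$ nodes. Put $r=t/(8\log_2(2n))$ and repeat the following until no node remains. Pick a remaining node $w$. Take the least $k\ge1$ for which $N_w((k+1)r)$ has at most twice as many remaining nodes as $N_w(kr)$. Keep the remaining nodes of the smaller ball as a cluster, and delete the larger ball.

Necessarily $k\le\log_2(2n)$, so every cluster has fewer than $n/4$ nodes. The clusters are at mutual distance at least $r$ and contain at least $n/2$ nodes in total. Group them greedily into two sets of size at least $n/8$. Every node is at distance at least $r/2$ from one of the two. ∎

## A.2 Important Conclusions

**Lemma 4.** *For fixed inputs, the output of $\mathrm{Solve}(w,z_0,g,\eta)$ satisfies*

$$\mathbb E\,\mathrm{Gap}_w(\bar z)\le\frac1{30}\mathrm{Gap}_w(z_0)+O\Big(\frac{\|g-\nabla f(z_0)\|^2}{\mu}+\frac{c^2\eta^2}L\Big).$$

*Proof.* We drop the subscript $w$ from $h$, $p$ and $\mathrm{Gap}$. The choice of $J$ gives

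$$a\ge4,\qquad a\gamma\ge16L,\qquad K\beta_J=J\gamma=a\mu,\qquad \kappa\le K^2=O(\kappa J),\qquad J=O(\log2\kappa).$$

In particular, $2^j\beta_j\ge\gamma$ for all $j\le J$. Let $\omega_k^j$ be the center used at step $k$. Define

$$X=\sum_k\|x_k-x_{k-1}\|^2,\qquad Y_j=\sum_k\|v_k-\omega_k^j\|^2,\qquad Q=aLX+\sum_{j=0}^J\beta_jY_j,\qquad U=\frac{L}{a}\,\mathbb EQ.$$

*Step 1: forecast errors.* We have $y_k=(ay_{k-1}+v_k)/(a+1)$. Before projection, a level-$j$ forecast obeys the same recursion with $\omega^j$ in place of $v_k$. This is also true for $j=J$. Since $y_k\in\mathcal Y$, projection does not increase the error. For $k$ in a level-$j$ block $I$, Cauchy–Schwarz therefore gives

$$\|z_k-\hat z_k^j\|^2\le2^j\sum_{i\in I}\big(\|x_i-x_{i-1}\|^2+a^{-2}\|v_i-\omega_i^j\|^2\big).$$

Summing over $k$ and using $2^j\beta_j\ge L/a$, we get

$$\sum_k\mathbb E\|z_k-\hat z_k^j\|^2\le4^j\,\mathbb E(X+Y_j/a^2)\le8^jU/L^2.\tag{9}$$

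*Step 2: gradient errors.* For $0\le j<J$, let $f^j$ be the ball average belonging to $\mathsf P_j$. Put $f^{-1}=0$, $f^J=f$, $H^j=\nabla f^j-\nabla f^{j-1}$ and $\tau_j=L4^{-j}/(10J)$. The map $H^0$ is $L$-Lipschitz. By Lemma 2(b), $H^j$ is $5\tau_j$-Lipschitz for $j\ge1$.

Let $e=\nabla f(z_0)-g$ and $e_k^j=H^j(z_k)-H^j(\hat z_k^j)$. Telescoping the means of the probes gives

$$\nabla f(z_k)-g_k=e+\sum_{j=0}^Je_k^j+\zeta_k,\tag{10}$$

where $\zeta_k$ is sampling noise. Likewise, the difference of probes in the correction step equals $e_k^j+\zeta_k^j$, with sampling noise $\zeta_k^j$.

An answer for step $k$ is not used before step $k$. We may therefore reveal each sample only when its answer is used. In this order, the vectors $\zeta_k$ and $\zeta_k^j$ are martingale differences.

By (9), $\sum_k\mathbb E\|e_k^0\|^2\le U$, and $\sum_k\mathbb E\|e_k^j\|^2\le2^{-j}U/(4J^2)$ for $j\ge1$. Summation and Minkowski's inequality give

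$$\sum_{j,k}2^j\,\mathbb E\|e_k^j\|^2\le\frac54U,\qquad\sum_k\mathbb E\Big\|\sum_je_k^j\Big\|^2\le\frac94U.\tag{11}$$

Lists given to $\mathsf P_j$ have length $m\le2^{j+1}$. So an answer has variance at most $m\tau_j^2\|z-z'\|^2+8Kc^2\eta^2/(100\kappa J^2)$. There are at most $3JK$ answers, so the second terms sum to some $\Xi=O(c^2\eta^2)$. By (9), $\sum_k\mathbb E\|\hat z_k^j-\hat z_k^{j+1}\|^2\le18\cdot8^jU/L^2$. Also $\tau_j^2+\tau_{j-1}^2=17\tau_j^2$. Hence

$$\mathcal N:=\sum_k\mathbb E\|\zeta_k\|^2+\sum_{j<J}\sum_k\mathbb E\|\zeta_k^j\|^2\le\sum_{j<J}35\cdot2^j\tau_j^2\,\frac{8^jU}{L^2}+\Xi\le0.35\,U+\Xi.\tag{12}$$

The update of $x$ gives $\nabla_xh(z_k)=[\nabla f(z_k)-g_k]_x$. By (10)–(12),

$$\sum_k\mathbb E\|\nabla_xh(z_k)\|^2\le3K\|e\|^2+8U+3\Xi.\tag{13}$$

*Step 3: the accelerated inequality.* By the projection formula, $[g_k]_y-\sum_j\beta_j(v_k-\omega_k^j)$ lies in the normal cone of $\mathcal Y$ at $y_k$. Define

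$$d_k=[\nabla f(z_k)-g_k]_y+\sum_j\beta_j(v_k-\omega_k^j).$$

Concavity then gives $h(x_k,y)\le h(z_k)+\langle d_k,y-y_k\rangle$ for all $y\in\mathcal Y$. Let $u=y^*(\bar x)$. Add the inequality at $y=u$ to $a$ times the inequality at $y=y_{k-1}$:

$$h(x_k,u)+a\,h(x_k,y_{k-1})-(a+1)h(z_k)\le\langle d_k,u-v_k\rangle.\tag{14}$$

Put $\Gamma_k=h(z_k)-p(y_k)$, so that $0\le\Gamma_k\le\|\nabla_xh(z_k)\|^2/(2\nu)$. If $x'$ minimizes $h(\cdot,y_{k-1})$, then $\frac\nu2\|x_{k-1}-x'\|^2\le\Gamma_{k-1}$. Therefore

$$h(x_k,y_{k-1})\ge p(y_{k-1})+\frac\nu2\|x_k-x'\|^2\ge p(y_{k-1})+\frac\nu4\|x_k-x_{k-1}\|^2-\Gamma_{k-1}.$$

Insert this in (14), sum over $k$, and apply Jensen's inequality. Both $p(y_K)-p(y_0)$ and $\Gamma_0$ are at most $\mathrm{Gap}(z_0)$. With $\mathcal R=\sum_k\langle d_k,u-v_k\rangle$, we obtain

$$K\,\mathrm{Gap}(\bar z)+\frac{a\nu}4X\le2a\,\mathrm{Gap}(z_0)+\frac{3a}{2\nu}\sum_k\|\nabla_xh(z_k)\|^2+\mathcal R.\tag{15}$$

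*Step 4: the bound on $\mathcal R$.* In this step, error vectors stand for their $y$-blocks. For any vectors $v,\omega,r$,

$$\langle\beta_j(v-\omega)+r,\,u-v\rangle=\frac{\beta_j}2\Big(\|u-\omega\|^2-\|u-v-r/\beta_j\|^2-\|v-\omega\|^2\Big)+\frac{\|r\|^2}{2\beta_j}.\tag{16}$$

Use this with $v=v_k$ and $\omega=\omega_k^j$. Take $r=e_k^j$ for $j<J$, and $r=e_k^J+e$ for $j=J$. By (10), the left sides sum to $\mathcal R-\sum_k\langle\zeta_k,u-v_k\rangle$.

Fix a level-$j$ block $I$ with $j<J$ and center $\omega$. Put $\omega'=2^{-j}\sum_{k\in I}(v_k+e_k^j/\beta_j)$ and $Z_I=\sum_{k\in I}\zeta_k^j$. The next center is $\omega^+=\omega'+Z_I/\gamma$. By Jensen's inequality, the first two squares in (16) contribute over $I$ at most

$$\frac\gamma2\big(\|u-\omega\|^2-\|u-\omega'\|^2\big)=\frac\gamma2\big(\|u-\omega\|^2-\|u-\omega^+\|^2\big)-\langle Z_I,u-\omega'\rangle+\frac{\|Z_I\|^2}{2\gamma}.$$

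The differences telescope to at most $\frac\gamma2\|u-y_0\|^2$ per level. At level $J$, the first two squares contribute at most $\frac{J\gamma}2\|u-y_0\|^2$. Moreover,

$$\langle\zeta_k,u-v_k\rangle\le\langle\zeta_k,u-\omega_k^0\rangle+\frac{\|\zeta_k\|^2}\gamma+\frac{\beta_0}4\|v_k-\omega_k^0\|^2.$$

The point $u$ is random, but $\omega_k^0$ is determined before $\zeta_k$, and $\omega'$ before $Z_I$. The remaining inner products therefore have total expectation $\mathbb E\langle Z,u-y_0\rangle$. Here $Z=\sum_k\zeta_k-\sum_IZ_I$, with $I$ ranging over all blocks of levels below $J$. By orthogonality, $\mathbb E\|Z\|^2\le\mathcal N$. So this expectation is at most $\mathcal N/(4\gamma)+\gamma\,\mathbb E\|u-y_0\|^2$.

Collecting terms and using (11), we find

$$\mathbb E\mathcal R\le2a\mu\,\mathbb E\|u-y_0\|^2-\frac14\sum_j\beta_j\mathbb EY_j+\frac{5(U+\mathcal N)}{4\gamma}+\frac{400K\|e\|^2}\mu.\tag{17}$$

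*Step 5: absorption.* Insert (12), (13) and (17) in the expectation of (15). The terms containing $U$ total at most

$$\Big(\frac2\gamma+\frac{12a}\nu\Big)U\le\Big(\frac18+\frac{12}{99}\Big)\mathbb EQ\le\frac14\mathbb EQ.$$

They are cancelled by the terms in $X$ and $Y_j$. Since $a=O(\kappa)$ and $1/\gamma\le a/(16L)$, division by $K=400a$ gives

$$\mathbb E\,\mathrm{Gap}(\bar z)\le\frac{\mathrm{Gap}(z_0)+\mu\,\mathbb E\|u-y_0\|^2}{200}+O\Big(\frac{\|e\|^2}\mu+\frac\Xi L\Big).$$

By (6) and (7), $\mu\|u-y_0\|^2\le4\,\mathrm{Gap}(\bar z)+4\,\mathrm{Gap}(z_0)$. Rearranging gives the contraction factor $5/196<1/30$. ∎

**Lemma 5.** *In Algorithm 2, put $\mathcal V=\mu^2\sum_{s=0}^{S-1}\mathbb E\|z^{s+1}-z^s\|^2+S\epsilon^2/\kappa$. Then*

$$\sum_{s=0}^{S-1}\mathbb E\|g^s-\nabla f(z^s)\|^2\le81c^2\,\mathcal V.$$

*Proof.* The error of $g^s$ is the error of $g^0$ plus one probe error for each nonzero binary digit of $s$. By Lemma 2(b), a probe for digit $k$ made at time $s$ has mean squared error, including bias, at most

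$$R_k^{-2}\big(2\mu^24^{-k}\,\mathbb E\|z^s-z^{s-2^k}\|^2+4\epsilon^2/\kappa\big).$$

There are at most $S2^{-k}$ such probes. They span disjoint intervals of length $2^k$, and each enters at most $2^k$ estimates. By Cauchy–Schwarz on each interval, the expected squared errors of digit $k$ sum over all estimates to at most $4\mathcal V/R_k^2$. The corresponding sum for $g^0$ is at most $c^2\mathcal V$. Minkowski's inequality and $\sum_k1/R_k\le4c$ finish the proof. ∎

The next lemma builds a hard function from any prescribed sequence of link strengths.

**Lemma 6.** *There is an absolute constant $C_0\ge1$ with the following property. Suppose $\kappa\ge C_0$, $E\ge1$, and $\theta_1,\dots,\theta_E>0$ satisfy $1+\sum_e1/\psi(\theta_e)\le L\Delta/(C_0\epsilon^2)$. Then there are a function $f=f_\circ-\sum_{e=1}^E\ell_e$ and an ordering of its coordinates such that:*

*(a) $f_\circ$ is $(L/3)$-smooth and $\mu$-strongly concave in $y$.*

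*(b) Each link $\ell_e$ is a convex function of two consecutive $y$-coordinates, the later of which is its head. The heads strictly increase with $e$. The link is $4\mu\theta_e$-smooth, $\nabla\ell_e(0)=0$, and $\|\nabla\ell_e\|^2\le C_0\max\{1,\sqrt{\theta_e}\}\,\epsilon^2/\kappa$.*

*(c) If $z$ vanishes from some head onward, so does $\nabla f_\circ(z)$.*

*(d) $\Phi(0)-\inf\Phi\le\Delta$ and $\|\nabla f(0)\|=O(L\Delta/\epsilon)$. The last coordinate belongs to $x$, and $\|\nabla\Phi(x)\|\ge2\epsilon$ whenever it is zero.*

*Proof.* *Step 1: stages.* Each link with $\theta_e\le1$ forms its own stage, of scale $s=1/\theta_e$. Cut each run of the other links into stages of scale $s=1$. Close such a stage when its sum of $\theta_e^{-1/2}$ reaches $1$ or the run ends. This sum is then at most $2$. Let $s_1,\dots,s_{d_1}$ be the scales in order, and put $s_{d_1+1}=1$. Each run has at most one incomplete stage, so

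$$\sum_{j=1}^{d_1}s_j\le1+2\sum_e1/\psi(\theta_e).\tag{18}$$

*Step 2: one stage.* Number its links $1,\dots,m$ and put $\varkappa_k=\psi(\theta_k)$. Consider the path $0,\dots,m$ whose edge $(k-1,k)$ has weight $\varkappa_k$. Give its vertices masses $\mathsf m_0=\mathsf m_m=1$, and $\mathsf m_k=1/\varkappa_k+1/\varkappa_{k+1}$ for $0<k<m$. The total mass is at most $6$.

Let $\Omega$ be the inverse of the sum of $\mathrm{diag}(\mathsf m)$ and the weighted Laplacian. That sum is positive definite with nonpositive off-diagonal entries, so $\Omega$ is entrywise nonnegative. Let $\phi$ be column $0$ of $\Omega$. Summing the equations that define $\phi$ gives

$$\sum_i\mathsf m_i\phi_i=1,\qquad\varkappa_k(\phi_{k-1}-\phi_k)=\sum_{i\ge k}\mathsf m_i\phi_i.$$

Thus $1\ge\phi_0\ge\dots\ge\phi_m\ge0$. Every current $\varkappa_k(\phi_{k-1}-\phi_k)$ is at most $\min\{1,\varkappa_k\}=1/s$, and the last current equals $\phi_m$. Also $\phi_0\ge1/6$ and $\phi_{k-1}\le(1+6/\varkappa_k)\phi_k$. In both kinds of stage it follows that

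$$c_0/s\le\Omega_{0m}\le1/s,\qquad c_0=e^{-12}/6.\tag{19}$$

The symmetric bounds hold for column $m$.

Let $H_k(0)=0$, and let $H_k'(r)$ be $\varkappa_kr$ clipped to $[-2/s,2/s]$. Fix a bounded $C^2$ function $\mathrm{sat}$ with bounded derivative, $|\mathrm{sat}''|\le1/2$, and $\mathrm{sat}(r)=r$ on $[-2,2]$. For $|\mathsf a|,|\mathsf b|\le1$ and $y\in\mathbb R^{m+1}$, define

$$\begin{aligned}\mathcal S(\mathsf a,\mathsf b,y)={}&\mathsf a\,\mathrm{sat}(y_0)-\mathsf b\,\mathrm{sat}(y_m)-\frac12\|y\|^2-\sum_{k=1}^mH_k\Big(\frac{y_{k-1}}{\sqrt{\mathsf m_{k-1}}}-\frac{y_k}{\sqrt{\mathsf m_k}}\Big)\\&-\frac12\Omega_{00}\mathsf a^2-\frac12\Omega_{mm}\mathsf b^2-\Omega_{0m}\mathsf a.\end{aligned}$$

This function is $\frac12$-strongly concave in $y$. Without clipping and saturation, its maximizer would be $y_k=\sqrt{\mathsf m_k}(\mathsf a\Omega_{k0}-\mathsf b\Omega_{km})$. At that point all currents have magnitude at most $2/s$, and $|y_0|,|y_m|\le2$. So it is also the maximizer of $\mathcal S$, and

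$$\max_y\mathcal S(\mathsf a,\mathsf b,y)=-\Omega_{0m}\,\mathsf a(1+\mathsf b).\tag{20}$$

Both masses next to link $k$ are at least $1/\max\{1,\sqrt{\theta_k}\}$. The term with $H_k$ is therefore $2\theta_k$-smooth in $y$, and its squared gradient norm is at most $8\max\{1,\sqrt{\theta_k}\}/s^2$.

*Step 3: joining the stages.* Fix a nondecreasing $C^2$ function $\mathrm{st}$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define $u_j$ by $u_j(0)=0$ and

$$u_j'(r)=-\min\{|r|,\,1,\,(s_{j+1}+1-r)_+\}.$$

Put $\mathsf a_1=1$, $\mathsf a_j=\mathrm{st}(x_{j-1}/s_j)$ for $j>1$, and $\mathsf b_j=\tanh(x_j/s_j)$. Order the coordinates as $y^{(1)},x_1,y^{(2)},x_2,\dots$, and set

$$\tilde f(x,y)=\sum_{j=1}^{d_1}\Big[s_j^2\,\mathcal S_j(\mathsf a_j,\mathsf b_j,y^{(j)}/s_j)+u_j(x_j)\Big].$$

Apart from the links, each summand has an $O(1)$-Lipschitz gradient, because rescaling by $s_j$ preserves second derivatives. Each coordinate occurs in at most two summands. Property (c) follows because $\tanh$, $\mathrm{sat}$, $\mathrm{st}$, $\mathrm{st}'$ and $u_j'$ all vanish at zero.

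By (20), the primal function of $\tilde f$ is

$$\tilde\Phi(x)=\sum_j\big[u_j(x_j)-s_j^2\,\Omega^{(j)}_{0m}\,\mathsf a_j(1+\mathsf b_j)\big].$$

We have $\tilde\Phi(0)\le0$, and (19) gives $\inf\tilde\Phi\ge-4\sum_js_j$. Every summand is nonincreasing in every coordinate.

If $x_{d_1}=0$, let $j$ be the first index with $x_j<s_{j+1}$. Then $\mathsf a_j=1$, and

$$-\partial_j\tilde\Phi(x)\ge c_0\,\mathrm{sech}^2(x_j/s_j)+\min\{|x_j|,1\}\ge c_0/3.$$

*Step 4: scaling.* Set $f(x,y)=2\mu r^2\tilde f(\sqrt{\bar\kappa}\,x/r,\ y/r)$, with $r=3\epsilon/(c_0\mu\sqrt{\bar\kappa})$. Here $\bar\kappa\ge1$ is a small enough absolute multiple of $\kappa$ for (a) to hold. The $\ell_e$ are the rescaled terms $H_k$, so (b) follows from Step 2.

The gradient bound of Step 3 becomes $2\epsilon$. The initial gap is $O(\epsilon^2/L)\sum_js_j$, which is at most $\Delta$ by (18) when $C_0$ is large. Finally, $\|\nabla f(0)\|=2\mu rs_1=O(L\Delta/\epsilon)$. ∎

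## A.3 Proof for Main Theorems

### Proof of Theorem 1

*Accuracy.* Put $z^{-1}=z_{\rm in}$, $A_s=\mathrm{Gap}_{x^s}(z^s)$ and $A_s'=\mathrm{Gap}_{x^s}(z^{s+1})$. Let $\hat A$ be the gap of the final refined point, with center $x^{\hat s}$. By (6), $A_{-1}\le M_0^2/(2\mu)$. Iterating Lemma 4 inside Refine gives

$$\mathbb EA'_{-1}=O\Big(\frac{c^2\epsilon^2}{\kappa L}\Big),\qquad\mathbb E\hat A\le\frac{\mathbb EA_{\hat s}}\kappa+O\Big(\frac{c^2\epsilon^2}{\kappa L}\Big).\tag{21}$$

For $s\ge-1$, we have

$$\Phi(x^{s+1})+\frac\rho2\|x^{s+1}-x^s\|^2\le\min_x\Phi_{x^s}(x)+A_s'\le\Phi(x^s)+A_s'.$$

Together with (8), this gives $A_{s+1}\le7A_s'+4(\Phi(x^s)-\Phi(x^{s+1}))$. Let $\mathcal A=\sum_{s=0}^{S-1}\mathbb EA_s$ and $\mathcal A'=\sum_{s=0}^{S-1}\mathbb EA_s'$. Then

$$\mathcal A\le4\Delta+7\,\mathbb EA'_{-1}+7\mathcal A'.\tag{22}$$

By (6), $\mu\|z^{s+1}-z^s\|^2\le4(A_s+A_s')$. Lemma 4, applied conditionally, and Lemma 5 now give

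$$\mathcal A'\le\mathcal A/30+O(c^2)\big(\mathcal A+\mathcal A'+S\epsilon^2/L\big).$$

For small $c$, this implies $\mathcal A'\le\mathcal A/14+O(c^2)S\epsilon^2/L$. By (21), (22) and the choice of $S$, we get $\mathbb EA_{\hat s}=\mathcal A/S=O(c^2\epsilon^2/L)$.

Let $w=x^{\hat s}$. Since $\Phi_w$ is $102\kappa L$-smooth, $\|\nabla\Phi_w(\hat x)\|^2\le204\kappa L\hat A$. By (6), $\|\hat x-w\|^2\le4(\hat A+A_{\hat s})/\nu$. As $\nabla\Phi(\hat x)=\nabla\Phi_w(\hat x)-\rho(\hat x-w)$, (21) yields

$$\mathbb E\|\nabla\Phi(\hat x)\|^2=O\big(\kappa L\,\mathbb E\hat A+L\,\mathbb EA_{\hat s}\big)=O(c^2\epsilon^2).$$

This is at most $\epsilon^2$ for small $c$.

*Bound (3).* Let $t_j$ be the radius of $\mathsf P_j$, which is nondecreasing in $j$. By Lemma 2(a), a call of Solve takes

$$O\Big(JK+\sum_{j<J}K2^{-j}t_j\Big)\tag{23}$$

rounds. Since $\psi(\kappa4^{-j})\ge\kappa2^{-j}/K$, Lemma 2(c) bounds (23) by $O(J^4\Lambda)$ when $\eta=\epsilon$.

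Taking $\eta=\epsilon/\sqrt\kappa$ multiplies each $b$, and hence each radius, by $O(\kappa)$. If $\sigma^2\ge\kappa\epsilon^2$, then $b(\theta,\epsilon)\ge\kappa^2\min\{1,\theta^{-2}\}$. The factor is then only $O(J^2)$, because $\kappa4^{-j}=\Omega(1/J)$. Otherwise $\kappa\le L\Delta/\epsilon^2\le S$ by hypothesis. In both cases the calls of Solve inside Refine take $\tilde O(S\Lambda)$ rounds.

The probes for the estimates $g^s$ take

$$\sum_{k\le\log_2S}S2^{-k}\,O(R_k^22^k\Lambda)=\tilde O(S\Lambda)$$

rounds. The calls of Full and the final broadcast take $\tilde O(D+\kappa^2\sigma^2/(n\epsilon^2))$ rounds. This proves (3).

*Bound (4).* Use the first estimate in Lemma 2(c). It gives $t_j=O(D+J^216^j/n)$ for either value of $\eta$, so (23) is $\tilde O(\sqrt\kappa D+\kappa^2/n)$. The probes for the $g^s$ take

$$O(S)\sum_{k\ge0}2^{-k}\Big(D+\frac{R_k^2}n\min\{\kappa^24^k,B_*\}\Big)=O\Big(SD+\frac{S\kappa\sqrt{B_*}}n\Big)$$

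rounds, because $2^{-k}\min\{\kappa^24^k,B_*\}\le\kappa\sqrt{B_*}\,2^{-|k-k_*|}$. This proves (4). ∎

### Proof of Theorem 2

*Step 1: the additive terms.* Consider the scalar functions $f_i=\frac L2xy-\frac\mu2y^2+b_iy$, where the mean $\bar b$ of the $b_i$ is $\pm8\epsilon/\kappa$. They are admissible for every $\delta$, and $\Phi'(x)=\frac\kappa2(Lx/2+\bar b)$. The two derivatives differ by $8\epsilon$ everywhere. By Markov's inequality, the output identifies the sign with probability at least $15/16$.

First use exact gradients, and let $b_i\ne0$ only at one node at distance at least $D/2$ from the output node. This forces $T\ge D/2$.

Next, if $\sigma>0$, take all $b_i$ equal and add $\mathcal N(0,\sigma^2)$ noise to the $y$-derivative. The two transcripts have Kullback–Leibler divergence at most $128nT\epsilon^2/(\kappa\sigma)^2$. Pinsker's inequality bounds this below by a constant. Hence

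$$T=\Omega(D+\kappa B_*/n).\tag{24}$$

*Step 2: a slow link type for every node.* Let $c_1>0$ be a small absolute constant. By (2), for each node $o$ at least one of the following cases holds. We assign to $o$ a link type, with strength $\theta$, and an integer horizon $T_o\ge1$.

- **Plain type:** $\sqrt\kappa\ge\Lambda/3$. Take $\theta=c_1\kappa$ and $T_o=1$.

- **Random type:** for some $t$, the first term in the bracket of (2) is at least $\Lambda/(3t)$. Then $B_o(t)\le B_*$. Round $B_o(t)$ down to a power of two $B$, which labels the type. Take
$$\theta=c_1\psi^{-1}\big(\min\{\psi(\kappa/\sqrt B),B_*/B\}\big),\qquad p=\min\{1,4C_0/B\},\qquad T_o=t.$$

- **Remote type:** for some $t$, the second term is at least $\Lambda/(3t)$. Then $t\le D$ and $\alpha_o(t)\ge1/n$. Round $t$ and $\alpha_o(t)$ down to powers of two $\bar t$ and $\bar\alpha$. Fix the sets of Lemma 3 once for each pair $(\bar t,\bar\alpha)$, and let $V$ be one that is far from $o$. The type is $(\bar t,\bar\alpha,V)$. Take
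$$\theta=c_1\delta\bar\alpha/\mu,\qquad T_o=\lceil\bar t/(16\log_2(2n))\rceil\le d(o,V).$$

The number of types in use is $\mathsf q=O(\log(2+B_*)+\log^2(2n))$. In every case, the strength $\theta(o)$ assigned to $o$ satisfies

$$\frac1{\psi(\theta(o))}=O\Big(\frac{T_o\log(2n)}\Lambda\Big),\qquad T_o\le D+\frac{B_*}n=O(T).\tag{25}$$

The last estimate uses (24).

*Step 3: the instance.* Put $\mathsf U=L\Delta/(2C_0\mathsf q\epsilon^2)$. For each type, place one link at every positive multiple of $1/\psi(\theta)$ in $[0,\mathsf U]$. Sort all links by position, breaking ties arbitrarily. If there are no links, then (25) already gives $T=\tilde\Omega(\Lambda\mathsf U)$, and we are done. Otherwise $\sum_e1/\psi(\theta_e)\le\mathsf q\mathsf U$, so Lemma 6 applies.

Set $f_i=f_\circ-\sum_ew_{ie}\ell_e$. For a remote link, $w_{ie}=n\mathbf 1\{i\in V\}/|V|\le8/\bar\alpha$. For other links, $w_{ie}=1$. The average of the $f_i$ is $f$, and each $f_i$ is $\mu$-strongly concave in $y$. Every coordinate lies in at most two links. Hence $\nabla f_i-\nabla f$ is $O(c_1\delta)$-Lipschitz, and $f_i$ is $(L/3+O(c_1L))$-smooth.

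For each random link with $p_e<1$, put $q_e=\nabla\ell_e/\sqrt{p_e}$. Such a link has $\max\{1,\sqrt{\theta_e}\}\le B_*/B$, so Lemma 6(b) gives $\|q_e\|\le\sigma/2$. It also has $\theta_e\le c_1\kappa/\sqrt B$, so the stacked map $q=(q_e)_e$ is $O(c_1L)$-Lipschitz.

A sample consists of one Bernoulli$(p)$ coin for each random type. Let $\xi_e$ be the coin of the type of $e$, and let $q_{>e}$ stack the $q_{e'}$ with $e'>e$. Define

$$\chi_e=\Big(1-\frac{2\|q_{>e}\|}\sigma\Big)_+,\qquad G_i=\nabla f_i-\sum_{e\text{ random},\ p_e<1}\Big(\frac{\xi_e}{p_e}-1\Big)\chi_e\nabla\ell_e.$$

When $\sigma=0$ there are no random links, and the sum is empty.

This oracle is unbiased. Considering the first $e$ with $\chi_e>0$ shows that $\sum_{e:\chi_e>0}\|q_e\|^2\le\sigma^2/2$. The variance is therefore at most $2\sum_e\chi_e^2\|q_e\|^2\le\sigma^2$.

To check Assumption 1, mark values at a second point by primes. We have $|\chi_e-\chi_e'|\le2\|q-q'\|/\sigma$. If $\chi_e\ge\chi_e'$, write

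$$\chi_eq_e-\chi_e'q_e'=\chi_e'(q_e-q_e')+(\chi_e-\chi_e')q_e.$$

The last term vanishes unless $\chi_e>0$. Use the symmetric identity when $\chi_e<\chi_e'$. It follows that

$$\Big(\sum_e\|\chi_eq_e-\chi_e'q_e'\|^2\Big)^{1/2}\le3\|q-q'\|.$$

So the noise has mean-squared Lipschitz constant $O(c_1L)$. For small $c_1$, the instance is admissible.

*Step 4: progress follows a walk.* Call a type *open* at a given node and round if it is plain, if it is random and its coin is $1$, or if it is remote and the node belongs to its set $V$.

Suppose a query vanishes from the head of link $e$ onward. All later links then have zero gradient, and $\chi_e=1$ when it is defined. By Lemma 6(c), the answer vanishes after this head. It also vanishes at the head unless the type of $e$ is open.

Define a worker's *progress* as the number of heads at or before its last known coordinate. Sampling raises progress by at most one, and only when the next link is open. Communication can only copy progress from a neighbor. Suppose the last coordinate of $\hat x$ is nonzero. Tracing the largest progress backward from the output node gives a walk that moves along at most one edge per round. This walk crosses all links in order, in distinct rounds, and each link is open when and where it is crossed.

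*Step 5: every walk is slow.* Fix a node $o$ and a starting round. Count the node-round pairs at which the type assigned to $o$ is open, over the nodes of $N_o(T_o)$ and over $T_o$ consecutive rounds. The count is $1$ for the plain type and $0$ for a remote type. For a random type it is binomial with mean at most $8C_0$, so it exceeds $k$ with probability at most $e^{16C_0-k}$.

By a union bound, with probability at least $1/2$ all $nT$ counts are at most $k=O(\log(2nT))$. The last coordinate of $\hat x$ cannot vanish throughout this event, since Lemma 6(d) would then give $\mathbb E\|\nabla\Phi(\hat x)\|^2\ge2\epsilon^2$. So some outcome in the event admits the walk of Step 4.

Cut this walk into consecutive segments, where a segment that starts at $o$ lasts $T_o$ rounds. The last segment may end early. A segment stays in $N_o(T_o)$, so it crosses at most $k$ links of the type assigned to $o$. During it, the position of the last crossed link, initially $0$, advances by at most $(k+1)/\psi(\theta(o))$.

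By (25), the horizons of all segments sum to $O(T)$. The final position is at least $\mathsf U-1/\psi(\theta(o))$ for any $o$. Using (25) again,

$$\mathsf U=O\big(T\log(2nT)\log(2n)/\Lambda\big).$$

Hence $T=\tilde\Omega(\Lambda L\Delta/\epsilon^2)$. Together with (24), this proves the theorem. ∎

### Proof of Corollaries 1 and 2

Write $B=B_o(t)$, and let $F(B)$ be the first term in the bracket of (2). The second term contributes at most $D\psi(\delta/\mu)\le D\sqrt{2\kappa}$.

For $t>D$, we have $t=B/n$. Since $F$ vanishes above $B_*$, we get $BF(B)\le\min\{\kappa\sqrt{B_*},B_*\}=\Sigma$. For $t\le D$, we have $tF(B)\le D\sqrt\kappa$. On an undirected graph, $t\le D$ also implies $B\ge t^2$. Moreover,

$$F(B)\le\min\Big\{\frac\kappa{\sqrt B},\ \Big(\frac{\sqrt\kappa}{B^{1/4}}\Big)^{2/3}\Big(\frac{B_*}B\Big)^{1/3}\Big\}=\frac{\min\{\kappa,(\kappa\sigma/\epsilon)^{2/3}\}}{\sqrt B}.$$

This proves Corollary 1.

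On a torus, some ball of radius $\Theta(D)$ misses half the nodes, so the heterogeneity term has order $D\psi(\delta/\mu)$. Also $|N_o(t)|\asymp\min\{t^q,n\}$, so $t\asymp\max\{B^{1/(q+1)},B/n\}$. The values $B_o(t)$ start at $1$ and have bounded successive ratios, and $F$ is nonincreasing. Up to constants, we may therefore maximize over all real $B\in[1,B_*]$.

For the ring, if $B_*<\sqrt\kappa$, both noise terms in (5) are $O(\sqrt\kappa)$. Otherwise they are attained, up to constants, at $B=B_*$ and at $B=\min\{\kappa^2,(B_*/\sqrt\kappa)^{4/3}\}$.

Finally, let $B_*\ge\kappa^2$. Then $F(B)\asymp\psi(\kappa/\sqrt B)$ on $[1,B_*]$. Its product with $B/n$ is largest at $B=B_*$. Its product with $B^{1/(q+1)}$ is largest at $B=\kappa^2$ when $q\le3$, and at $B=1$ when $q\ge3$. These values give Corollary 2. ∎
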